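# UNDERSTANDING THE VARIANCE EXPLOSION OF LOG-DERIVATIVE MMD-DESCENT IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on the maximum mean discrepancy (MMD) can be written with the same score-based driving force as Stein variational gradient descent (SVGD). Ba et al. (2022) observed that its particles diverge when this force is estimated from a fixed set of target samples, and used the observation to diagnose the variance collapse of SVGD. We ask how many samples stop the divergence. For the Gaussian kernel with the median bandwidth, and for any smooth target satisfying a Poincaré inequality, the high-dimensional dynamics have a sharp threshold. With many particles, it equals four times the product of the total variance and the Fisher information of the target. For the unit Gaussian the threshold is $m=4d^2$ samples. Above it the limiting variance is $2/(1+\sqrt{1-4d^2/m})$, and below it the variance grows linearly in time. We also find the exact thresholds and variances for resampled and for antithetic samples. No assumption is made on the converged particles.

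## 1 Introduction

SVGD (Liu and Wang, 2016) moves particles under a driving force, which averages the score of the target against a kernel, and a repulsive force, which keeps them apart. In high dimensions it underestimates the variance (Zhuo et al., 2018). To locate the cause, Ba et al. (2022) compared it with *MMD-descent*, in which the driving force is averaged over the target instead of over the particles.

Their diagnosis relies on a striking experiment. They estimated the driving force of MMD-descent from $m$ exact samples of a 50-dimensional Gaussian. When the samples were redrawn at each step, the variance was correct. When the samples were held fixed, the particles diverged, for $m$ ranging from 50 to 1000. They attributed this to the *deterministic bias* of a high-variance estimator.

The estimator is consistent, however, so one expects the effect to disappear for large $m$. *How many fixed samples are enough, and how does the divergence end?* We show that it ends abruptly, at a sample size that can be computed exactly.

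**Our Contribution.** Let $T$ be the trace of the target covariance and $J$ the Fisher information.

- In Section 3 we show that, to leading order, the fixed samples act only through their mean score.
- In Section 4 we derive the limiting dynamics and prove that $n$ particles require $m=4TJ\,n^2/(n+1)^2$ samples. Above this threshold we compute the variance and bias. Below it, and for fixed $n$, we prove that the finite-dimensional algorithm itself escapes to infinity.
- In Section 5 we analyze modified updates. Resampling and antithetic sampling lower the threshold to order $d$, but do not remove it.

For the target $\mathcal N(0,I_d)$, step size $\eta$ and many particles, the limits are as follows.

| Driving force | Samples | Finite variance when | Limiting variance |
|---|---|---|---|
| log derivative | fixed | $m\ge 4d^2$ | $2/(1+\sqrt{1-4d^2/m})$ |
| log derivative | $m$ fixed pairs $\pm y_j$ | $m>d/(1-e^{-1/4})^2\approx 20.4d$ | $1/(1+4\log(1-\sqrt{d/m}))$ |
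| log derivative | resampled | $m>\eta d/(2e)$ | $1/(1-\eta d/(2em))$ |
| kernel derivative | fixed | $m\to\infty$ at any rate | $1$ |

## 2 Background

Let $p$ be a density on $\mathbb R^d$ with mean zero, covariance $\Sigma$ and score $s=\nabla\log p$. Put $T=\operatorname{tr}\Sigma$ and $J=\mathbb E_p|s|^2$. Unless stated otherwise, the kernel is Gaussian with the median bandwidth, recomputed at every step from the particles $x_1,\dots,x_n$:
$$k(y,x)=e^{-|x-y|^2/(2\sigma^2)},\qquad \sigma^2=\tfrac12\operatorname{Med}\{|x_i-x_j|^2:i<j\}.$$

**Two Driving Forces.** MMD-descent performs the update
$$x_i\leftarrow x_i+\eta\Big[F(x_i)+\frac1{n\sigma^2}\sum_{j=1}^n k(x_j,x_i)(x_i-x_j)\Big].\tag{1}$$
Given i.i.d. samples $y_1,\dots,y_m\sim p$, Ba et al. (2022, Section 4.2) consider two choices of $F$:
$$F_1(x)=\frac1m\sum_{j=1}^m k(y_j,x)s(y_j),\qquad F_2(x)=\frac1{m\sigma^2}\sum_{j=1}^m k(y_j,x)(y_j-x).$$
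These are the *log derivative* and *kernel derivative* forces. They have the same expectation, by integration by parts. Replacing the samples in $F_1$ by the current particles gives SVGD.

**Variance and Bias.** With $\bar x$ the particle mean at iteration $t$, we track
$$v_t=\frac1{nT}\sum_i|x_i-\bar x|^2,\qquad b_t=\frac{|\bar x|^2}{T}.$$
Thus $v_t=1$ means that the dimension-averaged variance is correct.

## 3 Understanding the Bias from Fixed Samples

We consider a sequence of targets indexed by $d$.

- **(A1) Target.** For a constant $\Lambda$ independent of $d$, we have $\log p\in C^2$, $\|\nabla^2\log p\|\le\Lambda$, and $\operatorname{Var}_p g\le\Lambda\,\mathbb E_p|\nabla g|^2$ for all locally Lipschitz $g$.

**Remark.** *(A1) includes smooth strongly log-concave posteriors with dimension-free constants, and also products of Gaussian location mixtures. It implies $T,J=\Theta(d)$. Moreover $TJ\ge d^2$ by the Cramér–Rao inequality, with equality only for isotropic Gaussians.*

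Define
$$\mu(x)=\exp\Big(-\frac{T+|x|^2}{2\sigma^2}\Big),\qquad \vartheta=\frac{\sqrt T+|x|}{\sigma^2},\qquad \bar s=\frac1m\sum_j s(y_j).$$

**Proposition 1.** *Assume (A1) and $d^{1+c}\le m\le d^C$ for constants $c,C>0$. With probability tending to one, $|\bar s|^2=(1+o(1))J/m$ and*
$$\Big|F_1(x)-\mu(x)\Big(\bar s-\frac{x}{\sigma^2}\Big)\Big|\le o(1)\,\mu(x)\,\vartheta,$$
*uniformly over all $(x,\sigma)$ with $\sqrt T\vartheta\le(\log d)^{2/3}$.*

The term $-\mu x/\sigma^2$ is the intended attraction. The term $\mu\bar s$ pushes every particle in the same direction. They have comparable size when $m\asymp d^2$, which agrees with the ratio of estimator variances in Ba et al. (2022, Proposition 2).

This suggests a feedback loop. The mean score moves the cloud towards $\sigma^2\bar s$. There the weight $\mu$ is smaller, so repulsion expands the cloud. The median heuristic then increases $\sigma$, and the point $\sigma^2\bar s$ moves further away. We now determine when this feedback runs away.

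## 4 MMD-descent with Quadratically Many Samples

### 4.1 Scaling Limit and Assumptions

- **(A2) Scaling.** $d\to\infty$, $0<\eta\le1$, and $n,m$ are at most polynomial in $d$. The number $n\ge2$ is either fixed or tends to infinity. We write $\nu=\lim(1+1/n)$ and $\theta=2-\nu$.
- **(A3) Initialization.** The initial particles are independent of the target samples. For some $r_0\in(0,1]$, they satisfy $\max_{i,j}|x_i^\top x_j/T-r_0(\delta_{ij}-1/n)|\to0$ in probability.

**Remark.** *(A3) holds for i.i.d. draws from $\mathcal N(0,r_0Td^{-1}I_d)$, or from $p$ itself, after subtracting their average. The subtraction is unnecessary if $n\to\infty$. Both $n<d$ and $n>d$ are allowed.*

**Definition 2** (Limiting Variance and Bias). *Suppose that for every $\tau\ge0$ the pair $(v_t,b_t)$ at $t=\lfloor\tau T/\eta\rfloor$ converges in probability to $(v(\tau),b(\tau))$. We write $v^\infty,b^\infty$ for the limits of these functions as $\tau\to\infty$.*

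**Proposition 3.** *Assume (A1–3), use $F_1$ with fixed samples, and let $TJ/m\to\kappa\in[0,\infty)$. The convergence in Definition 2 holds uniformly on bounded intervals, with $v=\theta r$ and $b=a^2$, where*
$$\dot r=2(e^{-1}-\mu),\qquad \dot a=\mu\Big(\sqrt\kappa-\frac ar\Big),\qquad \mu=\exp\Big(-\frac{1+a^2+\theta r}{2r}\Big),\tag{2}$$
*and $(r,a)(0)=(r_0,0)$.*

### 4.2 The Divergence Threshold

An equilibrium of (2) satisfies $a=\sqrt\kappa\,r$ and $1+a^2=\nu r$. This line and this parabola meet exactly when $\kappa\le\nu^2/4$.

**Proposition 4.** *In the setting of Proposition 3:*

- *If $\kappa\le\nu^2/4$, then*
$$v^\infty=\frac{2\theta}{\nu+\sqrt{\nu^2-4\kappa}},\qquad b^\infty=\frac\nu\theta\,v^\infty-1.$$
- *If $\kappa>\nu^2/4$, then $v(\tau)/\tau\to2\theta/e$ and $b(\tau)/v(\tau)\to\infty$.*

The critical sample size is therefore
$$m^*=4\Big(\frac n{n+1}\Big)^2\,TJ.$$
It depends on the target only through $TJ$, so isotropic Gaussians are the most favorable targets.

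**Corollary 5.** *Let $p=\mathcal N(0,I_d)$, $n\to\infty$ and $d^2/m\to\kappa<\infty$. For $\kappa\le1/4$,*
$$v^\infty=\frac2{1+\sqrt{1-4\kappa}}=1+\kappa+2\kappa^2+5\kappa^3+\cdots,\qquad b^\infty=v^\infty-1.$$
*For $\kappa>1/4$, $v^\infty=\infty$.*

The variance is the generating function of the Catalan numbers. As samples are removed it rises from 1 to 2, and then jumps to infinity.

Definition 2 takes $d\to\infty$ first, which leaves open whether the actual particles eventually return. The next result shows that they do not. It also covers $m\ll d^2$.

**Proposition 6.** *Assume (A1–3) with $n$ fixed, and use $F_1$ with fixed samples. Suppose $d^{1+c}\le m\le(1-c)m^*$ for some $c>0$. With probability tending to one as $d\to\infty$, the iterates of (1) satisfy*
$$\lim_{t\to\infty}\min_i|x_i|=\infty,\qquad \frac14\le\liminf_{t\to\infty}\frac{Tv_t}{\eta t}\le\limsup_{t\to\infty}\frac{Tv_t}{\eta t}\le2.$$

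**Remark.** *At $n=d=50$ the formula gives $m^*\approx9600$. Under the median heuristic, this predicts divergence throughout the range $m\le1000$ used in Figure 2(b) of Ba et al. (2022).*

**Remark.** *Finite values of $v^\infty$ refer to the order of limits in Definition 2. We do not claim that the particles keep that variance forever at fixed $d$.*

## 5 Modifications of the Update

**Resampling.** With fresh samples at each step, the mean score changes direction and the cloud performs a confined random walk. The same feedback acts on this walk.

**Proposition 7.** *Assume (A1–3), use $F_1$ with independent samples at every step, and let $\eta J/m\to\rho\in[0,\infty)$. Then*
$$v^\infty=\frac{\theta}{\nu-\rho/(2e)}\quad\text{if }\rho<2e\nu,\qquad v^\infty=\infty\quad\text{otherwise}.$$

At $n=d=50$ the threshold is about $9\eta$ samples, consistent with the success of resampling in the same experiment. For fixed $m$ and $\eta$, however, increasing the dimension drives $\eta J/m$ past the critical value.

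**Breaking the Feedback.** The loop requires both the mean score and the adaptive bandwidth. Removing either one prevents divergence.

**Proposition 8.** *Assume (A1–3) and use fixed samples.*

1. *For $F_2$ with $m\to\infty$, we have $v^\infty=\theta/\nu$ and $b^\infty=0$.*
2. *The same holds for $F_1$ with $s(y_j)$ replaced by $s(y_j)-\bar s$, provided $m\ge d^{1+c}$ for some $c>0$.*
3. *For $F_1$ with a constant bandwidth $\sigma^2=hT$ and $TJ/m\to\kappa<\infty$, we have $v^\infty=\theta(1+\kappa h^2)/\nu$ and $b^\infty=\kappa h^2$.*

For fixed $n$, the value $\theta/\nu=(n-1)/(n+1)$ is the one Ba et al. (2022, Proposition 7) obtained for exact MMD-descent on the unit Gaussian. Their derivation assumes near-orthogonality of the converged particles.

**Antithetic Samples.** Pairing each Gaussian sample with its negative makes $\bar s=0$. A second threshold then appears at $m\asymp d$, governed by the smallest eigenvalues of the sample covariance.

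**Proposition 9.** *Assume (A2) and let $p=\mathcal N(0,I_d)$. Initialize with i.i.d. $\mathcal N(0,r_0I_d)$ particles minus their average, where $r_0\in(0,1]$. Use $F_1$ with the fixed points $\pm y_1,\dots,\pm y_m$, and let $d/m\to\gamma\in(0,\infty)$. Then $b^\infty=0$, and*
$$v^\infty=\frac\theta{\nu+4\log(1-\sqrt\gamma)}\quad\text{if }\gamma<(1-e^{-\nu/4})^2,\qquad v^\infty=\infty\quad\text{otherwise}.$$

**Remark.** *In every case above, $v^\infty\ge\theta/\nu$. In these regimes, noise from external target samples never shrinks the variance, whether or not they are redrawn. The fixed-sample experiment thus has a mechanism of its own, distinct from the collapse of SVGD.*

## 6 Related Works

**SVGD and Deterministic Bias.** The closest work is Ba et al. (2022). They introduced the fixed and resampled updates, compared the variances of the two estimators, and reported the divergence experimentally. Their equilibrium formulas concern SVGD and exact MMD-descent. Later analyses bound the kernel Stein discrepancy of finite-particle SVGD (Banerjee et al., 2024) and of variants driven by fresh particles (Das and Nagaraj, 2023). To our knowledge, no threshold or variance formula was known for the updates studied here.

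**MMD Flows.** Arbel et al. (2019) control the sampling error of the kernel derivative update over bounded times for a fixed kernel. Chen et al. (2025) give finite-particle bounds for a noisy version. Adaptive kernels are used by Galashov et al. (2024), and Chen (2026) proves convergence under lengthscale schedules and a gradient-dominance condition. These results concern gradients of the MMD. The empirical force $F_1$ is generally not such a gradient, and we find that adapting the bandwidth destabilizes it.

**Techniques.** Our kernel expansion follows El Karoui (2010). Reduction to a few summary statistics goes back to Saad and Solla (1995), and the noise term behind Proposition 7 is an instance of the correction studied by Ben Arous et al. (2022). Lemma 11 is a standard fact about cooperative systems (Hirsch, 1985). The forces $F_1$ and $F_2$ are score-function and pathwise gradient estimators. Centering and antithetic pairs are classical variance reduction devices for such estimators (see Mohamed et al., 2020).

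## 7 Conclusion

The divergence of fixed-sample MMD-descent ends at $m^*=4TJn^2/(n+1)^2$ samples. It results from an interaction between the mean score of the samples and the median bandwidth. Three questions remain: the thresholds for other kernels, the extension of Proposition 6 to growing $n$, and the behavior for $m>m^*$ after far more than $d/\eta$ iterations.

## A Proof of the Proposition in Section 3

Write $\hat{\mathbb E}$ for the sample average and $\|\cdot\|_N$ for the $L^N$ norm. The notation $U\prec V$ means that $\Pr(U>d^{c'}V)\to0$ for every $c'>0$. If polynomially many variables have uniformly bounded moments of each order, their maximum is $\prec1$.

### A.1 Moment Estimates

A Poincaré inequality implies that $p$ has moments of all orders. It also implies $\|g-\mathbb Eg\|_N\le C_N\|\nabla g\|_N$ for $N\ge2$, with $C_N$ depending only on $N$ and $\Lambda$ (see Milman, 2009). Let $q(y)=(|y|^2-T)/2$. Integration by parts gives
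$$\mathbb Es=0,\qquad \mathbb E\,sy^\top=-I,\qquad \mathbb E\,sq=-\mathbb Ey=0,\qquad \mathbb E\,ss^\top=-\mathbb E\nabla^2\log p\preceq\Lambda I.$$
Also $\Sigma\preceq\Lambda I$. Hence $T,J\le\Lambda d$ and $d=-\mathbb E\,s^\top y\le\sqrt{TJ}$.

Since $s$ is Lipschitz and $\nabla q=y$, for unit vectors $u$ we have
$$\|u^\top y\|_N+\|u^\top s\|_N\le C_N,\qquad \||y|\|_N+\||s|\|_N+\|q\|_N\le C_N\sqrt d.\tag{3}$$

Let $Y=\operatorname{vec}(yy^\top-\Sigma)$. If $\|U\|_F=1$, then $|(U+U^\top)y|$ is 2-Lipschitz with second moment at most $4\Lambda$. It is the norm of the gradient of $y^\top Uy$, so $\|\operatorname{vec}(U)^\top Y\|_4\le C$. In addition, $\||Y|\|_N\le C_Nd$.

**Lemma 10.** *Let $f(y),g(y)$ be vectors of dimension polynomial in $d$ whose unit projections have bounded fourth moments. Suppose $\||f|\|_N,\||g|\|_N\le C_N\sqrt D$ for all $N$. Then*
$$\|(\hat{\mathbb E}-\mathbb E)fg^\top\|\prec\sqrt{D/m}+D/m.$$

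*Proof.* For independent centered $d_1\times d_2$ matrices $Z_j$, Tropp (2015, Theorem I) gives
$$\Big(\mathbb E\big\|\textstyle\sum_j Z_j\big\|^2\Big)^{1/2}\le\sqrt{C_0V}+C_0\big(\mathbb E\max_j\|Z_j\|^2\big)^{1/2}.$$
Here $C_0=4(1+2\lceil\log(d_1+d_2)\rceil)$ and $V=\max\{\|\sum\mathbb EZ_jZ_j^\top\|,\|\sum\mathbb EZ_j^\top Z_j\|\}$. For centered copies of $fg^\top$, Cauchy–Schwarz gives $V\le CmD$. The square root of the expected maximum is at most $C_Nm^{1/N}D$ for every $N\ge2$. ∎

For $m\ge d$, the lemma yields
$$\|\hat{\mathbb E}sy^\top+I\|\prec\sqrt{d/m},\qquad \|\hat{\mathbb E}ss^\top\|+\|\hat{\mathbb E}yy^\top\|\prec1,\qquad \sup_{|u|=1}\hat{\mathbb E}(u^\top y)^4\prec1+d^2/m.\tag{4}$$
For the last bound, take $f=g=Y$ and use $(u^\top y)^2=\operatorname{vec}(uu^\top)^\top Y+u^\top\Sigma u$.

### A.2 Proof of Proposition 1

Expand $m^2|\bar s|^2$. The diagonal terms sum to $mJ(1+o_P(1))$ by (3). The off-diagonal terms have mean zero and variance $2m(m-1)\|\mathbb Ess^\top\|_F^2\le Cm^2d$. This proves the first claim.

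Put $\varphi(y)=(x^\top y-q(y))/\sigma^2$, so that $k(y,x)=\mu(x)e^{\varphi(y)}$. Then
$$\frac{F_1(x)}{\mu(x)}-\bar s+\frac x{\sigma^2}=\frac{(\hat{\mathbb E}sy^\top+I)x}{\sigma^2}-\frac{\hat{\mathbb E}sq}{\sigma^2}+\hat{\mathbb E}\,s(e^\varphi-1-\varphi).$$
The first term is $\prec\vartheta\sqrt{d/m}$ by (4). So is the second, because $\mathbb E|\hat{\mathbb E}sq|^2\le Cd^2/m$.

By (3), $\max_j|q(y_j)|\prec\sqrt d$. With high probability, therefore, $\max_j|\varphi(y_j)|\le2\sqrt T\vartheta$, whose exponential is $d^{o(1)}$. By Cauchy–Schwarz, (3) and (4), the third term is at most
$$d^{o(1)}\|\hat{\mathbb E}ss^\top\|^{1/2}(\hat{\mathbb E}\varphi^4)^{1/2}\prec\vartheta^2(1+d/\sqrt m)\prec\vartheta\big(d^{-1/2}+\sqrt{d/m}\big).$$
The sample quantities used in these bounds do not depend on $(x,\sigma)$, so the estimate is uniform. ∎

## B Proof of Propositions in Section 4

From now on we divide positions by $\sqrt T$ and multiply forces by $\sqrt T$. One iteration advances time by $\varepsilon=\eta/T$. Put
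$$h=\sigma^2/T,\qquad w=\sqrt T\bar s,\qquad \omega=|w|,\qquad \mu_i=e^{-(1+|x_i|^2)/(2h)}.$$
Let $X$ have rows $x_i$, let $K$ be the kernel matrix of the particles, and define
$$L=\frac{\operatorname{diag}(K\mathbf 1)-K}{n},\qquad M=\frac{L-\operatorname{diag}(\boldsymbol\mu)}h,\qquad \Pi=I-\frac{\mathbf 1\mathbf 1^\top}n,$$
where $\boldsymbol\mu=(\mu_i)$. By Proposition 1, the velocity of particle $i$ is
$$(MX)_i+\mu_iw+o(1)\,\mu_i(1+|x_i|)/h.\tag{5}$$

### B.1 Proof of Proposition 3

Let $G=XX^\top$ and $\xi=Xw/\omega$. The quantities $h,\boldsymbol\mu,M$ are functions of $G$. Consider the system
$$\dot G=MG+GM+\sqrt\kappa\,(\boldsymbol\mu\xi^\top+\xi\boldsymbol\mu^\top)+\rho\,\boldsymbol\mu\boldsymbol\mu^\top,\qquad \dot\xi=M\xi+\sqrt\kappa\,\boldsymbol\mu.\tag{6}$$
At present $\rho=0$. We use $\rho>0$ in Appendix C.1.

Let $\mathcal D_B=\{\max|G_{ij}|\le B,\ \max|\xi_i|\le B,\ h\ge1/B\}$. The median is 1-Lipschitz in the maximum norm, and the sums defining $L$ carry a factor $1/n$. Thus $M$ is bounded and Lipschitz on $\mathcal D_B$, as a map from the entrywise maximum norm to the maximum row-sum norm. It follows that the right side of (6) is bounded and Lipschitz there in the entrywise maximum norm, uniformly in $n$.

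The family $G=b\mathbf 1\mathbf 1^\top+r\Pi$, $\xi=a\mathbf 1$ is invariant under (6). Indeed, on this family all squared distances equal $2r$, we have $L=e^{-r/h}\Pi$, and every $\mu_i$ equals $\mu=\exp(-(1+b+(1-1/n)r)/(2h))$. Substitution gives
$$\dot r=\frac{2r}h(e^{-r/h}-\mu),\qquad \dot a=\mu\Big(\sqrt\kappa-\frac ah\Big),\qquad \dot b=2\sqrt\kappa\,\mu a-\frac{2\mu b}h+\rho\mu^2.\tag{7}$$
The median bandwidth is $h=r$. If $\rho=0$ and $a(0)=b(0)=0$, then $b=a^2$. So (7) becomes (2) as $1-1/n\to\theta$. The solution exists for all time, since $\min(r_0,1/2)\le r\le r_0+\tau$ and $0\le a\le\sqrt\kappa\,\tau$.

Initially $G=r_0\Pi+o_P(1)$ entrywise. Conditionally on $x_i$, (3) and the Marcinkiewicz–Zygmund inequality give $\|x_i^\top\bar s\|_N\le C_N|x_i|/\sqrt m$. Hence initially $\max_i|\xi_i|\prec d^{-1/2}$.

Fix a time interval, and choose $B$ so that the solution stays a fixed distance inside $\mathcal D_B$. By (5) and $\omega^2\to\kappa$, each iteration started in $\mathcal D_B$ changes $(G,\xi)$ by $\varepsilon$ times the right side of (6), with a uniform entrywise error $o(\varepsilon)$. The discrete Grönwall inequality makes the total error $o_P(1)$ up to the first exit from $\mathcal D_B$. With high probability no exit occurs. Finally, $b_t=n^{-2}\sum_{ij}G_{ij}$ and $v_t=n^{-1}\operatorname{tr}G-b_t$. ∎

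### B.2 Proof of Proposition 4 and Corollary 5

**Lemma 11.** *Let $\dot r=A_1P(r,z)$ and $\dot z=A_2W(r,z)$, where $A_1,A_2>0$ are continuous and $P,W$ are $C^1$. Suppose $\partial_zP,\partial_rW\ge0$ along a trajectory. Then $r$ and $z$ are eventually monotone.*

*Proof.* Along the trajectory, $(P,W)$ solves a linear system with nonnegative off-diagonal coefficients. Both closed quadrants in $\{PW\ge0\}$ are therefore forward invariant. If neither is ever entered, then $P$ and $W$ never vanish. In all cases their signs are eventually constant. ∎

The lemma applies to (2) with $z=a\ge0$, $P=1+a^2-\nu r$ and $W=\sqrt\kappa\,r-a$, because $\mu=e^{-1}e^{-P/(2r)}$. Since $r$ is bounded away from zero, a bounded trajectory converges to an equilibrium. The equilibria solve $\kappa r^2-\nu r+1=0$.

**The case $\kappa\le\nu^2/4$.** Consider the region $r\le2/\nu$, $0\le a\le2\sqrt\kappa/\nu$, which contains the initial point. On its right edge $P\le4\kappa/\nu^2-1\le0$. On its top edge $W\le0$, and on its bottom edge $W\ge0$. So the region is invariant. Its only equilibrium has $r=2/(\nu+\sqrt{\nu^2-4\kappa})$ and $a^2=\nu r-1$.

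**The case $\kappa>\nu^2/4$.** There is no equilibrium. If $r$ were bounded, then $a\le\sqrt\kappa\sup r$ would be bounded too. Hence $r\to\infty$. The ratio $\zeta=a/\sqrt r$ satisfies
$$r\dot\zeta=\sqrt{\kappa r}\,\mu-\zeta/e,\qquad \mu=e^{-(1/r+\zeta^2+\theta)/2}.\tag{8}$$
For any $Z$, at all large times $\zeta\le Z$ implies $\dot\zeta\ge1/r$. Since $\int d\tau/r=\infty$, we get $\zeta\to\infty$. Then $\mu\to0$ and $\dot r\to2/e$.

Corollary 5 is the case $T=J=d$ and $\nu=\theta=1$. ∎

### B.3 Proof of Proposition 6

We construct a region that the particles enter and cannot leave. Passing to subsequences, assume $TJ/m\to\kappa\in(\nu^2/4,\infty]$. We work on the event of Proposition 1, on which $1/2\le\omega\le d$ and $\varepsilon\omega^2=o(1)$. We interpolate the iterates linearly, and dots denote right derivatives.

Write $x_i=\xi_iw/\omega+u_i$ with $u_i\perp w$. Let $D_{ij}=|u_i-u_j|^2$, and let $\langle\cdot\rangle$ denote the average over pairs $i<j$. Let $\Gamma$ be the Gram matrix of the vectors $u_i-\bar u$, restricted to $\mathbf 1^\perp$. Define
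$$R=\frac{\langle D\rangle}2=\frac{\operatorname{tr}\Gamma}{n-1},\qquad Q=\log R-\frac{\log\det\Gamma}{n-1}\ge0,\qquad \ell_i=-\log\mu_i.$$
The map $\Gamma\mapsto D$ is a linear bijection that sends $RI$ to the constant $2R$. For small $Q$ we therefore have
$$Q\asymp\|\Gamma/R-I\|_F^2\asymp\langle(D/R-2)^2\rangle.\tag{9}$$
When $n=2$, all three quantities vanish.

Let $\mathcal R$ be the set of configurations satisfying

- (a) $Q\le Q_0$,
- (b) $|\bar u|^2\le R$,
- (c) $\max_{i,j}|\xi_i-\xi_j|\le\beta\sqrt R$,
- (d) $\bar\xi\ge Z\sqrt R$,
- (e) $\omega\sqrt R\max_i\mu_i\ge1$,
- (f) $R\ge r_0/4$ and $\omega\sqrt R\ge\Omega$.

We choose $Q_0$ small, then $\beta$ and $\delta$ small, then $Z$ large, then $\Omega$ large, and finally $d$ large. Below, $c$ and $C$ depend only on $n$ and $r_0$.

**Step 1: the dynamics in $\mathcal R$.** Conditions (a)–(d) give
$$|u_i|\le C\sqrt R,\quad \frac hR=1+O(\sqrt{Q_0}+\beta^2),\quad L=\frac\Pi e+O(\sqrt{Q_0}+\beta^2),\quad \ell_i\ge cZ^2.\tag{10}$$
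By (e), $\min_i\ell_i\le\log(\omega\sqrt R)$. The cloud has diameter at most $C\sqrt R$, so for every $i$,
$$\frac{1+|x_i|}h\le C\sqrt{\frac{1+\log(\omega\sqrt R)}R}\le C\sqrt{\log d}.$$
Thus (5) applies throughout $\mathcal R$. It shows that the velocity at a grid time differs from $\Phi_i(X)=\mu_iw+(LX)_i/h$ by at most
$$2\mu_i(1+|x_i|)/h\le C\sqrt{\ell_i}\,e^{-\ell_i}/\sqrt R.$$

In $\mathcal R$ the field $\Phi$ is bounded by $C\omega$. Its local Lipschitz constant is at most $C\omega/\sqrt R$, because $(1+\ell)e^{-\ell}$ is bounded. During one step, $\Phi$ therefore changes by at most $C\varepsilon\omega^2/\sqrt R$, and $R$ changes by a factor $1+o(1)$. Starting in $\mathcal R$ at a grid time, we obtain, up to and including the first exit time,
$$\dot x_i=\mu_iw+(LX)_i/h+g_i,\qquad |g_i|\le\delta/\sqrt R.\tag{11}$$

Projecting orthogonally to $w$ gives $\dot\Gamma=(L\Gamma+\Gamma L)/h+O(\delta)$. We have $\operatorname{tr}(L\Gamma)=\frac{n-1}2\langle KD\rangle$ and $\operatorname{tr}L=(n-1)\langle K\rangle$, where $KD$ denotes the entrywise product. Hence
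$$\dot R=\frac{\langle KD\rangle}h+O(\delta),\qquad R\dot Q=\frac{\langle KD\rangle-\langle K\rangle\langle D\rangle}h+O(\delta).\tag{12}$$
The first expression is close to $2/e$, so $\dot R\in[1/2,1]$. In particular, (f) is preserved.

**Step 2: the other boundaries.** We check that the motion points strictly inward whenever one of (a)–(e) holds with equality.

(a) We have $K_{ij}=e^{-D_{ij}/(2h)}+O(\beta^2)$. The function $D\mapsto e^{-D/(2h)}$ has slope at most $-c/R$ on the relevant range. By (9) and (12), $R\dot Q\le-cQ_0+C(\beta^2+\delta)<0$.

(b) The columns of $L$ sum to zero, so $\frac{d}{d\tau}|\bar u|^2\le2\delta<\dot R$.

(c) Suppose $\xi_i-\xi_j=\beta\sqrt R$. Then $\xi_j>0$ is the smallest of the $\xi_l$, so $\ell_j\le\min_l\ell_l+C$. By (e), $\omega\mu_j\ge c/\sqrt R$. Moreover $\ell_i-\ell_j\ge c\beta Z-C\ge\log2$. Hence (11) gives
$$\dot\xi_i-\dot\xi_j\le-\frac{\omega\mu_j}2+\frac{C\beta+2\delta}{\sqrt R}<0,$$
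while $\beta\sqrt R$ increases.

(d) If $\bar\xi=Z\sqrt R$, then all $\ell_i\le CZ^2$. For large $\Omega$,
$$\dot{\bar\xi}\ge\frac{\Omega e^{-CZ^2}-\delta}{\sqrt R}>\frac Z{2\sqrt R}\ge\frac d{d\tau}(Z\sqrt R).$$

(e) Here $\omega\mu_i\le1/\sqrt R$, so $|\dot x_i|\le C/\sqrt R$ for all $i$. By (10) and (11), for $i\ne j$,
$$\frac d{d\tau}|x_i-x_j|^2=\frac4e+O(\sqrt{Q_0}+\beta+\delta)>1.$$
The term from $w$ contributes $2\omega(\mu_i-\mu_j)(\xi_i-\xi_j)=O(\beta)$ to this estimate. Since every squared distance increases at rate at least one, $\dot h\ge1/2$. Consequently
$$h\dot\ell_i=x_i^\top\dot x_i-\ell_i\dot h\le C\sqrt{\ell_i}-\ell_i/2<0.$$
So every $\mu_i$ increases, as does $R$.

It follows that a trajectory in $\mathcal R$ at a grid time stays in $\mathcal R$ forever.

**Step 3: entering $\mathcal R$.** Suppose first that $\kappa<\infty$. Along (2), both $r$ and $\zeta$ tend to infinity. There are thus arbitrarily large times with $\dot\zeta>0$, and at those times (8) gives $\sqrt{\kappa r}\,\mu>\zeta/e$. At a sufficiently large such time the limiting configuration satisfies (a)–(f) strictly. By the convergence of $(G,\xi)$ in B.1, the corresponding iterate lies in $\mathcal R$ with high probability.

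If $\kappa=\infty$, repeat B.1 in the time variable $\omega\tau$, whose step is $\varepsilon\omega=o(1)$. The limiting system is $\dot G=\boldsymbol\mu\xi^\top+\xi\boldsymbol\mu^\top$, $\dot\xi=\boldsymbol\mu$. Its solution has $r=r_0$, $b=a^2$ and $\dot a=\mu$, so $a\to\infty$. At some finite time (a)–(d) hold strictly. Conditions (e) and (f) then hold because $\omega\to\infty$.

In $\mathcal R$ we have $R/2\le v_t\le2R$, $|x_i|\ge(Z-\beta)\sqrt R$ and $\dot R\in[1/2,1]$. These bounds prove the proposition. ∎

## C Proof of Propositions in Section 5

We use the bound $|k(y,x)-\mu(x)|\le|\varphi(y)|$. It holds because both terms are exponentials of nonpositive numbers that differ by $\varphi$. On $\mathcal D_B$ we have $\vartheta=O(d^{-1/2})$, so $\|\varphi\|_N\le C_Nd^{-1/2}$ by (3).

### C.1 Proof of Proposition 7

Condition on a state in $\mathcal D_B$, and let $f_i$ be the rescaled driving force on particle $i$. Using $\mathbb EF_1=\mathbb EF_2$, the bound above and the independence of the samples, we find
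$$\mathbb Ef_i=-\frac{\mu_ix_i}h+O(d^{-1/2}),\qquad \mathbb Ef_i^\top f_j=\frac{TJ}m\big(\mu_i\mu_j+O(d^{-1/2})\big)+O(1).$$
Since $\varepsilon TJ/m\to\rho$, the conditional mean increment of $G$ is
$$\varepsilon\big(MG+GM+\rho\,\boldsymbol\mu\boldsymbol\mu^\top+o(1)\big).$$

By (3) and the Marcinkiewicz–Zygmund inequality in Hilbert space,
$$\|x_i^\top(f_j-\mathbb Ef_j)\|_N\le C_N\sqrt{d/m},\qquad \||f_j|\|_N\le C_N(1+d/\sqrt m).$$
We have $\varepsilon d^2/m=O(1)$ and $\varepsilon=O(1/d)$. Each centered increment of $G_{ij}$ thus has $L^N$ norm at most
$$C_N\big(\varepsilon\sqrt{d/m}+\varepsilon^2(1+d^2/m)\big)\le C_N\sqrt{\varepsilon/d}.$$
Stop the process on exit from $\mathcal D_B$. By Burkholder's inequality, the maximal partial sum over $O(1/\varepsilon)$ steps has $L^N$ norm $O(d^{-1/2})$. A union bound over the $n^2$ entries makes all these sums $o_P(1)$. The Grönwall argument of B.1 now gives the limit (7) with $\kappa=0$:
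$$\dot r=2(e^{-1}-\mu),\qquad \dot b=\frac\mu r(\rho\mu r-2b),\qquad \mu=e^{-(1+b+\theta r)/(2r)}.$$

Lemma 11 applies with $P=1+b-\nu r$ and $W=\rho\mu r-2b$. An equilibrium requires $(\nu-\rho/(2e))r=1$.

If $\rho<2e\nu$, call the solution $r_*$ and take $H>\max(r_*,1)$. The region $r\le H$, $0\le b\le\nu H-1$ is invariant. Indeed, $P\le0$ on its right edge. On its top edge $\mu\le1/e$, so $W\le\rho H/e-2(\nu H-1)\le0$. Hence $r\to r_*$.

If $\rho\ge2e\nu$, there is no equilibrium. Since $b\le\frac\rho2\sup r$, we conclude that $r\to\infty$. ∎

### C.2 Proof of Proposition 8

For parts 1 and 2, it suffices to show that the force equals $-\mu x/\sigma^2+o_P(d^{-1/2})$ in the original units, uniformly on $\mathcal D_B$. Then B.1 and B.2 apply with $\kappa=0$ and without the variable $\xi$.

For part 1,
$$\sigma^2F_2(x)+\mu x=\hat{\mathbb E}(k-\mu)(y-x)+\mu\,\hat{\mathbb E}y.$$
We have $\|\hat{\mathbb E}yy^\top-\Sigma\|_F=O_P(d/\sqrt m)$, so $\hat{\mathbb E}\varphi^2=O_P(d^{-1}+m^{-1/2})$ uniformly. Also $\hat{\mathbb E}|y-x|^2=O_P(d)$ and $|\hat{\mathbb E}y|=O_P(\sqrt{d/m})$. By Cauchy–Schwarz, the right side is $o_P(\sqrt d)$.

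For part 2, the force is $F_1-\mu\bar s-\bar s\,\hat{\mathbb E}(k-\mu)$. By (3) and (4), the last term is $\prec\vartheta\sqrt{d/m}$. Proposition 1 handles the rest.

For part 3, the argument of B.1 gives (7) with constant $h$, $\rho=0$ and $b=a^2$. Here $0\le a\le\sqrt\kappa\,h$, and $\dot r$ has the sign of $1+a^2-\nu r$. So $r$ stays in a compact subset of $(0,\infty)$, and $\mu$ is bounded below. It follows that $a\to\sqrt\kappa\,h$ and $r\to(1+\kappa h^2)/\nu$. ∎

### C.3 Proof of Proposition 9

Let $z_j=y_j/\sqrt d$ and $S=m^{-1}\sum_jy_jy_j^\top$. We use two standard facts (Bai and Silverstein, 2010). First, $\|S\|\le C$ with high probability. Second, the spectral distribution of $S$ converges in probability to the Marchenko–Pastur law $\pi_\gamma$. This law has mean one, and the infimum of its support is $\lambda_-=(1-\sqrt\gamma)_+^2$.

Pairing the samples, we can write the rescaled driving force as
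$$-\frac{\mu(x)}h\cdot\frac dm\sum_jc_j\,z_jz_j^\top x,\qquad c_j=e^{-(|z_j|^2-1)/(2h)}\,\frac{\sinh(z_j^\top x/h)}{z_j^\top x/h}.\tag{13}$$
We have $\max_j\big||z_j|-1\big|\to0$ in probability. So for $|x|\le B$ and $h\ge1/B$, the $c_j$ are uniformly bounded and Lipschitz in $(x,h)$. Also $\|\frac dm\sum_jc_jz_jz_j^\top\|\le\|S\|\max_j|c_j|$ for any coefficients $c_j$. The whole velocity field is therefore bounded and Lipschitz on this set in the norm $\max_i|x_i|$, uniformly in $n$ and $d$.

Define deterministic functions by $\alpha(0)=\beta(0)=0$ and
$$\dot\alpha=\frac1{er},\qquad \dot\beta=\frac{\mu_r}r,\qquad r=r_0e^{2\alpha}\int e^{-2\beta\lambda}\,d\pi_\gamma,\qquad \mu_r=e^{-1/(2r)-\theta/2}.$$
Then
$$\dot r=2\big(e^{-1}-\bar\lambda(\beta)\mu_r\big),\qquad \bar\lambda(\beta)=\frac{\int\lambda e^{-2\beta\lambda}\,d\pi_\gamma}{\int e^{-2\beta\lambda}\,d\pi_\gamma}.\tag{14}$$
The function $\bar\lambda$ decreases from $1$ to $\lambda_-$. Thus $\min(r_0,1/\nu)\le r\le r_0+\tau$, the solution is global, and $\beta\to\infty$.

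Consider the reference path $\tilde x_i(\tau)=e^{\alpha I-\beta S}x_i(0)$, whose points sum to zero. Condition on the samples. Concentration of Gaussian linear and quadratic forms, together with the convergence of the spectrum, gives
$$\max_{i,l}|\tilde x_i^\top\tilde x_l-r\Pi_{il}|\to0,\qquad \max_{i,j}|z_j^\top\tilde x_i|\to0$$
in probability at each $\tau$. These functions are uniformly Lipschitz on bounded time intervals, so the convergence is uniform there.

Along the reference path we thus have $h=r+o(1)$, $c_j=1+o(1)$, and $K_{il}=e^{-1}+o(1)$ for $i\ne l$. By (13), the velocity field there equals
$$r^{-1}(e^{-1}I-\mu_rS)\tilde x_i+o(1)=\dot{\tilde x}_i+o(1).$$
Grönwall's inequality shows that the iterates follow this path. Hence $v(\tau)=\theta r(\tau)$ and $b(\tau)=0$.

It remains to analyze (14), where $\bar\lambda\to\lambda_-$ and $\mu_r$ increases strictly from $0$ to $e^{-\theta/2}$.

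Suppose $\lambda_-e^{-\theta/2}>e^{-1}$, which is equivalent to $\gamma<(1-e^{-\nu/4})^2$. Then $\lambda_-\mu_r=e^{-1}$ has the unique root $r_*=1/(\nu+2\log\lambda_-)$. Outside any neighborhood of $r_*$, the velocity in (14) eventually points towards $r_*$ and is bounded away from zero. So $r\to r_*$.

Otherwise, for every $H$, the velocity is eventually bounded below by a positive constant on $\{r\le H\}$. So $r\to\infty$. ∎
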